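# Near-Optimality of Coordinate Ascent on Covers of Log-Supermodular MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph covers explain why the MAP relaxation of a log-supermodular model is tight. We show that they also let a greedy local algorithm escape the model's bad modes. Consider a strictly positive, log-supermodular decomposable model with at most $r$ variables per factor, defined either on finite lattices or on compact intervals with continuous potentials. We split its factors, pass to a spatially coupled cover, and clamp all but $O(\varepsilon^{-2}\log r)$ layers. After $O(\varepsilon^{-2}\log r\,\log(r/\varepsilon))$ synchronous rounds of exact coordinate ascent from the least assignment, the layers have average log-probability within $\varepsilon J$ of the MAP value, where $J$ is the total interaction strength. The number of rounds does not depend on the number of variables, the state spaces, the unary potentials, or any smoothness constant.

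The same bound holds for global optimization of the mean-field objective. For twice continuously differentiable models, adding a weak field makes every coordinatewise optimum of the cover nearly optimal. Finally, a submodular function with range $M$ on a product of $n$ finite lattices can be minimized to within $\varepsilon M$ by a randomized algorithm that makes polynomially many value queries in $O(\varepsilon^{-2}\log n\,\log(1/\varepsilon))$ adaptive rounds.

## 1 Introduction

MAP inference in large graphical models is usually attempted with local algorithms, and one would like to know when they succeed. Ruozzi [1] proved that the MAP relaxation of a continuous model is tight exactly when no graph cover has a better normalized MAP value, and deduced tightness for log-concave decomposable and log-supermodular decomposable models. The two classes behave differently under local algorithms. A log-concave model has no spurious modes, while a log-supermodular model can have exponentially many. Ruozzi left open whether the convergence theory of message passing for the first class has a counterpart for the second.

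In this work, we obtain such a theory by running the algorithm on a cover. The algorithm is iterated conditional modes [2], in which each variable moves to its best value given its neighbors. The cover is a chain of layers, each holding one copy of every variable, with one end clamped to the least assignment and the other to the greatest. It depends only on the hypergraph and the target accuracy. Our main result, Theorem 3.1, says that the layers approach the global optimum up to an additive error $\varepsilon J$. The number of rounds is nearly quadratic in $1/\varepsilon$ and polylogarithmic in the size of the largest factor. There is no step size and no discretization.

The closest earlier work concerns spatial coupling, which comes from coding theory [3] and has also been studied for mean-field spin systems [4]. Yedla et al. used potential functions and a shift of the chain to locate the limits of coupled monotone recursions, both scalar [5] and vector valued [6]. El-Khatib et al. [7] found a hidden convexity in the scalar case. We take the idea of coupling and the shift argument from this literature. The theorems of [5; 6] concern smooth recursions, and the width of their coupling window depends on derivative bounds. We need no derivatives, and we bound the convergence time. For large factors the usual uniform window fails unless its width is linear in the factor size (Example 3.4). An exponentially decaying window reduces this dependence to a logarithm.

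Continuous submodular functions can also be minimized approximately by discretization and convex optimization, with bounds that depend on Lipschitz constants [8; 9]. For small factors and finitely many labels, smoothed dual methods solve the MAP LP with a better dependence on $\varepsilon$ than ours [10]. Global guarantees for the classical local updates are more limited. Max-product with a special schedule and damping simulates graph cuts on binary pairwise models [11]. Mean-field iteration and belief propagation find their global optima on ferromagnetic Ising models whose external fields share a sign [12]. Our mean-field result allows continuous variables, higher-order factors, and arbitrary continuous unary potentials.

The logarithmic dependence on factor size also has a consequence for value oracles. For integer-valued submodular set functions of range $M$ on $n$ elements, Chakrabarty et al. [13] gave two parallel minimization algorithms. One uses two rounds and $n^{O(M)}$ queries, and the other uses $\tilde O(n^{1/3}M^{2/3})$ rounds and polynomially many queries. We obtain $O(M^2\log n\,\log 2M)$ rounds with polynomially many queries. Some polynomial dependence on $M$ is necessary, because $\tilde\Omega(n^{1/3})$ rounds are required when $M$ is polynomial in $n$ [14]. Our bound holds on products of arbitrary finite lattices. Earlier results there treat explicit factors [15] or special lattices such as diamonds [16].

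## 2 Prerequisites

Let $G=(V,\mathcal A)$ be a hypergraph with $V=\{1,\dots,n\}$ and $|\alpha|\le r$ for all $\alpha\in\mathcal A$, where $r\ge2$. Unary potentials are counted among the factors. Variable $i$ takes values in a lattice $\mathcal X_i$ with least element $0$ and greatest element $1$. The main example is the interval $[0,1]$. Given strictly positive potentials $f_\alpha$, we work with the energy

$$U(x)=-\log f(x)=\sum_{\alpha\in\mathcal A}U_\alpha(x_\alpha),\qquad U_\alpha=-\log f_\alpha,$$

on $\mathcal X=\prod_i\mathcal X_i$, and write $U^*=\inf U$.

### 2.1 Log-supermodular models

The model is *log-supermodular decomposable* if each $U_\alpha$ is submodular:

$$U_\alpha(x\wedge y)+U_\alpha(x\vee y)\le U_\alpha(x)+U_\alpha(y).$$

On an interval this places no restriction on the unary potentials. A submodular function $\psi$ of two blocks of variables has decreasing differences:

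$$\psi(a',c')-\psi(a,c')\le\psi(a',c)-\psi(a,c)\qquad\text{for }a\le a',\ c\le c'.\tag{1}$$

Let $1_A$ be the assignment equal to $1$ on $A$ and $0$ elsewhere.

**Definition 2.1.** The *interaction strength* of the model is $J=\sum_\alpha J_\alpha$, where

$$J_\alpha=\max_{A\subseteq\alpha}\big[U_\alpha(1_A)+U_\alpha(1_{\alpha\setminus A})-U_\alpha(0)-U_\alpha(1)\big].$$

Unary factors have $J_\alpha=0$. An edge with energy $-cx_ix_j$ on $[0,1]^2$, $c\ge0$, has $J_\alpha=c$. For any division of $\alpha$ into two blocks and any $a\le a'$, $c\le c'$,

$$0\le U_\alpha(a',c)+U_\alpha(a,c')-U_\alpha(a,c)-U_\alpha(a',c')\le J_\alpha.\tag{2}$$

Indeed, the chains $0\le a\le a'\le1$ and $0\le c\le c'\le1$ cut the full rectangle into nine rectangles. Their mixed differences are nonnegative by (1) and sum to at most $J_\alpha$.

**Definition 2.2.** A log-supermodular decomposable model is *regular* if, for every $i$, every finite convex combination of the functions $a\mapsto U(a,x_{-i})$ has a least minimizer in $\mathcal X_i$.

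The minimizers of a submodular function form a sublattice. Models on finite lattices are therefore regular, and so are continuous models with $\mathcal X_i=[0,1]^{d_i}$.

### 2.2 Graph covers and splittings

A factor graph $H$ *covers* $G$ if some homomorphism from $H$ to $G$ is a bijection on the neighborhood of every node. Each factor of $H$ inherits the potential of its image. To *split* a factor is to replace it by parallel copies with potentials $f_\alpha^{\nu_1},f_\alpha^{\nu_2},\dots$, where the exponents are positive and sum to one [17]. Splitting leaves $f$ unchanged but enlarges the family of covers.

## 3 Coupled covers

A *window* is a probability distribution $\nu$ on $\mathbb Z^n$ with finite first moment. Split each factor $\alpha$ into copies $(\alpha,s)$ with exponents $\nu(s)$. The *coupled cover* has variables $(i,t)$ and factors $(\alpha,s,t)$ for $t\in\mathbb Z$. The factor $(\alpha,s,t)$ is joined to the variables $(j,t+s_j)$ for $j\in\alpha$.

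A *profile* is a sequence $x=(x^t)_{t\in\mathbb Z}$ in $\mathcal X$ that equals $0$ for all sufficiently small $t$ and $1$ for all sufficiently large $t$. We call $x^t$ a *layer* and $x_i=(x_i^t)_t$ a *fiber*. Fix an integer $T\ge1$. A profile is

- *clamped* if $x^t=0$ for $t\le0$ and $x^t=1$ for $t>T$;
- *ordered* if $x^t\le x^{t+1}$ for all $t$.

Clamping leaves a finite graphical model on $nT$ free variables. Let $o$ be the least clamped profile. Each layer is an assignment of the original model, and we measure a clamped profile by

$$\operatorname{err}(x)=\frac1T\sum_{t=1}^TU(x^t)-U^*.$$

In particular, its best free layer is within $\operatorname{err}(x)$ of the optimal energy.

Up to a constant, the energy seen by variable $(i,t)$ is

$$h_i^t(a;x)=\mathbb E_{s\sim\nu}\,U\big(a,(x_j^{t+s_j-s_i})_{j\ne i}\big).$$

A profile takes finitely many values, so this is a finite convex combination as in Definition 2.2. Only the factors containing $i$ affect its minimizers. A clamped profile is a *local optimum* if every free $x_i^t$ minimizes $h_i^t(\cdot\,;x)$.

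One round of *coordinate ascent* maps $x$ to the clamped profile $Bx$ in which every free $x_i^t$ is replaced by the least minimizer of $h_i^t(\cdot\,;x)$. Write $x(k)=B^ko$.

The *geometric window* with parameter $0<\delta\le1$ has independent coordinates with

$$\Pr(s_i=m)=\frac{\delta}{2+\delta}(1+\delta)^{-|m|},\qquad m\in\mathbb Z.$$

**Theorem 3.1.** *Consider a regular log-supermodular decomposable model with factors of size at most $r$ and interaction strength $J$. For $0<\varepsilon\le1$, use the geometric window with*

$$\delta=\varepsilon/12,\qquad T=\lceil576\,\varepsilon^{-2}(1+\ln r)\rceil.$$

1. *Every ordered local optimum $x$ has $\operatorname{err}(x)\le\varepsilon J$.*
2. *For every $k\ge1+2T\ln(3r/\varepsilon)$, coordinate ascent has $\operatorname{err}(x(k))\le\varepsilon J$.*

### 3.1 Pinning and boundary effects

The theorem follows from a bound that holds for every window. Define shifts by $(\sigma_sx)_i^t=x_i^{t+s_i}$, and put $\sigma=\sigma_{(1,\dots,1)}$. Thus $x$ is ordered exactly when $x\le\sigma x$. Let

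$$\Lambda(x)=\sum_{t\in\mathbb Z}\big[U(x^t)-U(o^t)\big],\qquad\Phi(x)=\mathbb E_{s\sim\nu}\Lambda(\sigma_sx).$$

The sum has finitely many nonzero terms. For fixed $x$ we have $|\Lambda(\sigma_sx)|=O(1+\|s\|_\infty)$, so the expectation exists. The function $\Phi$ is the energy of the cover with a divergent constant removed. It is submodular on the lattice of profiles and satisfies

$$\Phi(\sigma x)=\Phi(x)+U(1)-U(0),\tag{3}$$

$$\Phi(y_i,x_{-i})-\Phi(x)=\sum_t\big[h_i^t(y_i^t;x)-h_i^t(x_i^t;x)\big].\tag{4}$$

Two effects limit the accuracy. First, the transition from $0$ to $1$ can be pinned, because shifting many fibers together may be profitable when shifting any one of them is not. This is measured by

$$P(x,s)=\sum_{i\in V}\big[\Lambda(\sigma_{s+e_i}x)+\Lambda(\sigma_{s-e_i}x)-2\Lambda(\sigma_sx)\big].$$

Second, the window mixes different layers, at a total cost controlled by

$$b=\sum_\alpha J_\alpha\,\mathbb E_{s\sim\nu}\Big[\max_{i\in\alpha}s_i-\min_{i\in\alpha}s_i\Big].$$

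For an ordered clamped profile $x$, we also define the gain available from short moves,

$$g(x)=\sup_y\sum_{i\in V}\big[\Phi(x)-\Phi(y_i,x_{-i})\big].$$

Here $y$ ranges over clamped profiles with $x\le y\le\sigma x$ or $\sigma^{-1}x\le y\le x$. By (4), $g$ vanishes at an ordered local optimum.

**Proposition 3.2.** *Fix a regular model and any window. Suppose that $p\ge0$ and that $\mathbb E_{s\sim\nu}P(x,s)\le p$ for all ordered clamped $x$. Then every such $x$ satisfies*

$$\operatorname{err}(x)\le2g(x)+2p+2b/T.\tag{5}$$

*The iterates $x(k)$ are ordered and nondecreasing in $k$. With $\Delta=\min\{rJ,\ \sup U-U^*\}$, they satisfy*

$$\operatorname{err}(x(k))\le2p+4b/T+\Delta\,e^{-(k-1)/(2T)}\qquad(k\ge1).\tag{6}$$

**Lemma 3.3.** *If $x$ is ordered, then $|P(x,s)|\le2rJ$ for every $s$. For the geometric window,*

$$\mathbb E\,P(x,s)\le2\delta J,\qquad b\le4(1+\ln r)J/\delta.$$

Both statements are proved in Appendix A. The important feature of the lemma is that its bound on $\mathbb E\,P$ does not grow with the number of fibers.

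*Proof of Theorem 3.1.* Take $p=2\delta J$. Then $2p=\varepsilon J/3$ and $4b/T\le\varepsilon J/3$. Part 1 follows from (5). For the stated $k$, the last term of (6) is also at most $\varepsilon J/3$, which gives part 2. $\square$

**Example 3.4.** Let $U(x)=\max_ix_i-\frac2n\sum_ix_i$ on $\{0,1\}^n$, so that $J=1$ and $U^*=-1$. Suppose the $s_i$ are independent and uniform on $\{1,\dots,w\}$. When $s_i=w$, a free variable $(i,t)$ sees only zeros in the profile $o$. Hence

$$h_i^t(1;o)-h_i^t(0;o)\ge\frac1w-\frac2n.$$

If $w<n/2$, then for every $T$ the profile $o$ is a fixed point with error $J$. The case $w=1$ is coordinate ascent on the original model.

## 4 Consequences

### 4.1 Arbitrary local optima

Part 1 of Theorem 3.1 concerns ordered profiles. For smooth models, a weak field that grows along the chain removes this restriction. The guarantee then applies to any local optimum, whatever initialization and update schedule produced it.

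**Theorem 4.1.** *Let $U$ be the twice continuously differentiable energy of a log-supermodular decomposable model on $[0,1]^n$. Choose $K_i>0$ with*

$$\sup|\partial_iU|\le K_i,\qquad\sum_{j\ne i}\sup|\partial_i\partial_jU|\le K_i,$$

*and put $K=\sum_iK_i$. In the cover of Theorem 3.1, add the energy $-\lambda_i\,t\,x_i^t$ at each free variable, where $\lambda_i=\sqrt\varepsilon K_i/T$. Then every local optimum $x$ of the modified model has*

$$\operatorname{err}(x)\le\varepsilon J+3\sqrt\varepsilon K.$$

*Proof.* We first find one good local optimum. The field increases with $t$, so the monotonicity argument of Section A.3 still applies. The iterates from $o$ therefore increase to an ordered profile $u$, which is a local optimum of the modified model by continuity.

Every $y$ in the definition of $g(u)$ has $\sum_t|y_i^t-u_i^t|\le1$ for each $i$. By (4) and local optimality, $g(u)\le\sum_i\lambda_iT=\sqrt\varepsilon K$. So (5) gives $\operatorname{err}(u)\le\varepsilon J+2\sqrt\varepsilon K$.

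We compare $x$ with $u$ by a discrete form of the sliding method [18]. We claim that for every integer $k>\delta T/\sqrt\varepsilon$,

$$x\le\sigma^{k+1}u\quad\Longrightarrow\quad x\le\sigma^ku.$$

Suppose instead that $a=x_i^t>a'=u_i^{t+k}$. Both variables must be free. Write $d(m,y)=h_i^m(a;y)-h_i^m(a';y)$. Local optimality of $x$ and $u$ gives

$$d(t,x)\le\lambda_it(a-a'),\qquad d(t+k,u)\ge\lambda_i(t+k)(a-a').$$

By (1) and $x\le\sigma^{k+1}u$, we have $d(t,x)\ge d(t+k+1,u)$.

For $j\ne i$, the random index $m=t+k+s_j-s_i$ takes each value with probability at most $\delta$. The increments of $u_j$ are nonnegative and sum to one, so $\mathbb E[u_j^{m+1}-u_j^m]\le\delta$. The bound on mixed derivatives now gives

$$d(t+k+1,u)\ge d(t+k,u)-\delta K_i(a-a').$$

Together these inequalities imply $\lambda_ik\le\delta K_i$, contrary to the choice of $k$. This proves the claim.

Since $x\le\sigma^ku$ for all $k\ge T$, downward induction gives $x\le\sigma^{k_0}u$ for $k_0=\lfloor\delta T/\sqrt\varepsilon\rfloor+1$. The same argument with the order reversed gives $x\ge\sigma^{-k_0}u$. Thus $\sum_t|x_i^t-u_i^t|\le2k_0$ for each $i$, and

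$$\operatorname{err}(x)-\operatorname{err}(u)\le2k_0K/T\le\sqrt\varepsilon K.\qquad\square$$

### 4.2 Parallel submodular minimization

For large factors, the expectation defining $h_i^t$ has too many terms to evaluate. One random sample of shifts can replace it for the entire run. An *adaptive round* is a batch of value queries chosen using only the answers to earlier batches.

**Theorem 4.2.** *Let $\mathcal X_1,\dots,\mathcal X_n$ be explicitly given finite lattices, with $n\ge2$ and $L=\sum_i|\mathcal X_i|$. Let $U$ be a submodular function on their product, given by a value oracle, with $\max U-\min U\le M$. For $0<\varepsilon\le1/2$, a randomized algorithm finds $z$ with $U(z)\le U^*+\varepsilon M$ with probability at least $2/3$. It makes $\operatorname{poly}(L,1/\varepsilon)$ queries in $O(\varepsilon^{-2}\log n\,\log(1/\varepsilon))$ adaptive rounds.*

*Proof.* Treat $U$ as a single factor, so that $r=n$ and $J\le2M$. Take $\delta$ and $T$ from Theorem 3.1. Draw

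$$N=\lceil2n^2\delta^{-2}(LT+3)\rceil$$

independent samples from the geometric window, and let $\nu$ be their empirical distribution.

Fix an ordered clamped profile $x$. By Lemma 3.3 and Hoeffding's inequality,

$$\Pr\big(\mathbb E_{s\sim\nu}P(x,s)>4\delta J\big)\le\exp\big(-N\delta^2/(2n^2)\big)\le e^{-LT-3}.$$

There are at most $e^{LT}$ clamped profiles. So with probability at least $1-e^{-3}$, the window $\nu$ satisfies the hypothesis of Proposition 3.2 with $p=4\delta J$. By Markov's inequality, it has $b\le16(1+\ln n)J/\delta$ with probability at least $3/4$. Both events hold with probability at least $2/3$.

Run $k=1+\lceil2T\ln(1/\varepsilon)\rceil$ rounds of coordinate ascent with the window $\nu$. Each needs one batch of at most $TNL$ queries. On the two events above, (6) gives

$$\operatorname{err}(x(k))\le2\varepsilon J+\varepsilon M\le5\varepsilon M.$$

One more batch selects the best layer. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. $\square$

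If $U$ is integer valued and $M\ge1$, then $\varepsilon=1/(2M)$ gives an exact minimizer in $O(M^2\log n\,\log2M)$ rounds. Independent runs in parallel reduce the failure probability without adding rounds. For a continuous function restricted to a grid, the fineness of the grid affects only the number of queries.

### 4.3 Mean-field inference

For a continuous model on $[0,1]^n$, the mean-field approximation minimizes

$$\mathcal F(q)=\mathbb E_{q_1\otimes\dots\otimes q_n}[U]+\sum_i\int q_i\log q_i$$

over densities $q_1,\dots,q_n$. Up to a constant, this is the KL divergence from the product distribution to the model. Coordinate ascent on the cover becomes the usual mean-field update,

$$q_i^t(a)\ \propto\ \exp\big(-\mathbb E\,U(a,Y_{-i})\big),\tag{7}$$

where $s\sim\nu$ and, given $s$, the $Y_j$ are independent with densities $q_j^{t+s_j-s_i}$. Define $q_i^-(a)\propto e^{-U(a,0)}$ and $q_i^+(a)\propto e^{-U(a,1)}$.

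**Theorem 4.3.** *Consider a log-supermodular decomposable model on $[0,1]^n$ with continuous positive potentials, and use the parameters of Theorem 3.1. Start with $q^t=q^-$ for $t\le T$ and $q^t=q^+$ for $t>T$. Apply (7) synchronously to the layers $1,\dots,T$. After any $k\ge1+2T\ln(3r/\varepsilon)$ rounds,*

$$\frac1T\sum_{t=1}^T\mathcal F(q^t)\le\inf_q\mathcal F(q)+\varepsilon J.$$

*Proof.* Order the densities of finite entropy by stochastic dominance. Meets and joins take the pointwise maximum and minimum of distribution functions. At almost every point, the resulting two densities have the same pair of values as the original two. Hence these densities form a lattice on which $\int q\log q$ is modular.

Let $Q_i$ be the quantile function of $q_i$, and let the $\xi_i$ be independent and uniform on $[0,1]$. The term of $\mathcal F$ belonging to $\alpha$ is $\mathbb E\,U_\alpha((Q_i(\xi_i))_{i\in\alpha})$. Meets and joins act pointwise on quantile functions, so this term is submodular.

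Let $W$ be any average of functions $U(\cdot,y_{-i})$. By (1), $W-U(\cdot,0)$ is nonincreasing and $W-U(\cdot,1)$ is nondecreasing. A monotone likelihood ratio implies stochastic dominance. So the unique minimizer of $\int q(W+\log q)$, which is proportional to $e^{-W}$, lies between $q_i^-$ and $q_i^+$.

It follows that $\mathcal F$ is a regular model on the product of the lattices $[q_i^-,q_i^+]$, with coordinate update (7). Its interaction strength is at most $J$ by (2). One sequential sweep of ordinary mean-field updates moves any product density into this set without increasing $\mathcal F$, so the restriction preserves the infimum. Now apply Theorem 3.1. $\square$

### 4.4 Pairwise models with repulsive edges

For a pairwise model, the MAP relaxation minimizes $\sum_\alpha\mathbb E_{\tau_\alpha}U_\alpha$ over locally consistent probability measures $\tau$. A 2-cover, familiar from the binary case [19], extends our guarantee to this relaxation when the edges have mixed signs. This includes every log-quadratic model on a box.

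**Corollary 4.4.** *Consider a pairwise model on $[0,1]^n$ with continuous energies in which each $U_{ij}$ is submodular or supermodular. Put*

$$J'=\sum_{ij}|U_{ij}(1,0)+U_{ij}(0,1)-U_{ij}(0,0)-U_{ij}(1,1)|.$$

*For $0<\varepsilon\le1$, $O(\varepsilon^{-2}\log(2/\varepsilon))$ rounds of coordinate ascent on a coupled cover of a 2-cover give a feasible point of the relaxation within $\varepsilon J'$ of its optimum.*

*Proof.* Build a 2-cover $H$ with copies $x_i,y_i$ of each variable. Lift a submodular edge to $(x_i,x_j)$ and $(y_i,y_j)$. Lift every other edge to $(x_i,y_j)$ and $(y_i,x_j)$. After reversing the order on each $y_i$, the model $H$ is log-supermodular decomposable with interaction strength $2J'$.

Averaging over the two lifts turns an assignment of $H$ into a feasible $\tau$ of value $U^H(x,y)/2$. Conversely, given $\tau$, let $Q_i$ be the quantile function of $\tau_i$. Set $x_i=Q_i(\xi)$ and $y_i=Q_i(1-\xi)$ for one uniform $\xi$. Among couplings of two fixed marginals, the comonotone coupling minimizes the expectation of a continuous submodular function, and the antitone coupling minimizes that of a supermodular function [20]. So $\mathbb E\,U^H/2$ is at most the value of $\tau$.

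The optimum of the relaxation is therefore $\frac12\min U^H$. Apply Theorem 3.1 to $H$ and take the best layer. $\square$

## 5 Discussion

In a log-supermodular decomposable model, passing to a cover cannot improve the normalized MAP value, but it can bring that value within reach of greedy updates. The proof uses only submodularity and the shift symmetry of the cover. For this reason the same argument handles intervals, finite lattices, and spaces of densities.

The guarantees are additive. They give an exact MAP assignment when the error is below the gap to the next best energy, as in the integer-valued case. They concern coordinate updates on a cover of the split model, and they do not settle the behavior of ordinary belief propagation on the base graph. We also do not know whether the factor $\varepsilon^{-2}$ in the number of rounds is optimal.

## A Proofs of Lemma 3.3 and Proposition 3.2

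### A.1 Shifting fibers

Fix $\alpha\in\mathcal A$, and define $\Lambda_\alpha$ as $\Lambda$ with $U_\alpha$ in place of $U$. The set function $F(A)=U_\alpha(1_A)-U_\alpha(0)$ is submodular. Its successive increments along any ordering of $\alpha$ form a vector $m_\alpha$ with $m_\alpha(A)\le F(A)$ for all $A\subseteq\alpha$ and $m_\alpha(\alpha)=F(\alpha)$. For an ordered profile $x$, put

$$\ell_\alpha(s)=\Lambda_\alpha(\sigma_sx)-\langle m_\alpha,s_\alpha\rangle.$$

This depends on $s$ only through $s_\alpha$. Write $e_A=\sum_{i\in A}e_i$.

**Lemma A.1.** *The function $\ell_\alpha$ is submodular. For all $s$ and all $A\subseteq\alpha$,*

$$\ell_\alpha(s+e_\alpha)=\ell_\alpha(s),\qquad|\ell_\alpha(s+e_A)-\ell_\alpha(s)|\le J_\alpha.$$

*Proof.* Since $x$ is ordered, the map $s\mapsto\sigma_sx$ preserves meets and joins. This gives submodularity. Put $y=\sigma_sx$ and $C=\alpha\setminus A$. Then

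$$\Lambda_\alpha(\sigma_{e_A}y)-\Lambda_\alpha(y)=\sum_t\big[U_\alpha(y_A^{t+1},y_C^t)-U_\alpha(y_A^t,y_C^t)\big].$$

By (1), replacing every $y_C^t$ by $0$ can only increase this sum, and replacing every $y_C^t$ by $1$ can only decrease it. Both modified sums telescope. The original sum therefore lies in the interval $[F(\alpha)-F(C),\,F(A)]$. This interval also contains $m_\alpha(A)$. Its length is at most $J_\alpha$, and is zero when $A=\alpha$. $\square$

After its least entry is subtracted, $s_\alpha$ is a sum of $\max_{i\in\alpha}s_i-\min_{i\in\alpha}s_i$ indicator vectors. Lemma A.1 thus gives

$$|\ell_\alpha(s)-\ell_\alpha(0)|\le J_\alpha\Big(\max_{i\in\alpha}s_i-\min_{i\in\alpha}s_i\Big).$$

The vectors $m_\alpha$ do not depend on the profile. Summing over $\alpha$ and taking expectations, we obtain for any two ordered clamped profiles

$$\Big|\Phi(x)-\Phi(y)-\sum_{t=1}^T\big[U(x^t)-U(y^t)\big]\Big|\le2b.\tag{8}$$

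The next proof combines two known devices: the $\ell_1$ bound on marginal values of a submodular function [21], and the stability of two-sided exponential noise under translation [22].

*Proof of Lemma 3.3.* Fix $\alpha$. For $i\in\alpha$, let

$$u_i(s)=\ell_\alpha(s+e_i)-\ell_\alpha(s),\qquad v_i(s)=\ell_\alpha(s)-\ell_\alpha(s-e_i)=u_i(s-e_i).$$

The contribution of $\alpha$ to $P(x,s)$ is $\sum_{i\in\alpha}(u_i-v_i)$. By Lemma A.1 its absolute value is at most $2rJ_\alpha$, which proves the first claim.

For every $A\subseteq\alpha$, submodularity and Lemma A.1 give

$$\sum_{i\in A}u_i(s)\ge\ell_\alpha(s+e_A)-\ell_\alpha(s)\ge-J_\alpha,\qquad\sum_{i\in A}v_i(s)\le\ell_\alpha(s)-\ell_\alpha(s-e_A)\le J_\alpha.$$

Write $c_+=\max(c,0)$ and $c_-=\max(-c,0)$. Choosing $A$ according to signs yields, for every $s$,

$$\sum_{i\in\alpha}(u_i)_-\le J_\alpha,\qquad\sum_{i\in\alpha}(v_i)_+\le J_\alpha.\tag{9}$$

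The geometric window satisfies $\nu(s\pm e_i)\le(1+\delta)\nu(s)$. Since $u_i$ and $v_i$ are translates of one another,

$$\mathbb E(u_i)_+\le(1+\delta)\mathbb E(v_i)_+,\qquad\mathbb E(v_i)_-\le(1+\delta)\mathbb E(u_i)_-.$$

Hence $\mathbb E[u_i-v_i]\le\delta\,\mathbb E[(v_i)_++(u_i)_-]$. Summing over $i$ and $\alpha$ and using (9) gives $\mathbb E\,P(x,s)\le2\delta J$.

Finally, $\Pr(s_i\ge m)\le(1+\delta)^{-m}$ for $m\ge1$. A union bound gives

$$\mathbb E\max_{i\in\alpha}(s_i)_+\le\int_0^\infty\min\{1,r(1+\delta)^{-m}\}\,dm=\frac{1+\ln r}{\ln(1+\delta)}\le\frac{2(1+\ln r)}\delta.$$

The same estimate holds for $\max_{i\in\alpha}(s_i)_-$, and the bound on $b$ follows. $\square$

### A.2 From single variables to global moves

From now on the window is arbitrary and $p$ is as in Proposition 3.2. We first show that a short move of all fibers gains little more than its parts gain separately.

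**Lemma A.2.** *Let $x$ be ordered and clamped. If $y$ is clamped and $x\le y\le\sigma x$ or $\sigma^{-1}x\le y\le x$, then*

$$\Phi(x)-\Phi(y)\le g(x)+p.$$

*Proof.* Suppose $x\le y\le\sigma x$, and change $x$ into $y$ one fiber at a time. When fiber $i$ is changed, the other fibers are at most $(\sigma x)_{-i}$. By (1), the increment of $\Phi$ is at least

$$\Phi(y_i,(\sigma x)_{-i})-\Phi(x_i,(\sigma x)_{-i}).$$

Applying (1) to $y_i\le(\sigma x)_i$ gives

$$\Phi(y_i,(\sigma x)_{-i})\ge\Phi(y_i,x_{-i})+\Phi(\sigma x)-\Phi(\sigma_{e_i}x).$$

Also $(x_i,(\sigma x)_{-i})=\sigma\sigma_{-e_i}x$. By (3), the increment is therefore at least

$$\big[\Phi(y_i,x_{-i})-\Phi(x)\big]-\big[\Phi(\sigma_{e_i}x)+\Phi(\sigma_{-e_i}x)-2\Phi(x)\big].$$

Summing over $i$ gives $\Phi(y)-\Phi(x)\ge-g(x)-\mathbb E\,P(x,s)$. For the other case, reverse the lattice order and invert all shifts. This preserves submodularity and the form of (3). $\square$

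Next we decompose a long move into short ones. The argument is a lattice version of the unit-step decomposition in discrete convex analysis [23], and it does not require distributivity.

**Lemma A.3.** *If $x$ and $v$ are ordered and clamped, and $v\ge x$ or $v\le x$, then*

$$\Phi(x)-\Phi(v)\le T\,(g(x)+p).$$

*Proof.* Suppose $v\ge x$. For $k\ge0$, define

$$v^{(k)}=x\vee\sigma^{-k}v,\qquad y^{(k)}=\sigma x\wedge v^{(k)}.$$

Then $v^{(0)}=v$, and $v^{(T)}=x$ because both profiles are clamped. Each $y^{(k)}$ lies between $x$ and $\sigma x$. It also lies between $x$ and $v$, so it is clamped.

Since $x\le\sigma x$, we have $\sigma x\vee v^{(k)}=\sigma v^{(k+1)}$. Submodularity gives

$$\Phi(\sigma v^{(k+1)})+\Phi(y^{(k)})\le\Phi(\sigma x)+\Phi(v^{(k)}).$$

By (3) and Lemma A.2,

$$\Phi(v^{(k+1)})-\Phi(v^{(k)})\le\Phi(x)-\Phi(y^{(k)})\le g(x)+p.$$

Sum over $k=0,\dots,T-1$. If $v\le x$, the same proof applies with $v^{(k)}=x\wedge\sigma^kv$ and $y^{(k)}=\sigma^{-1}x\vee v^{(k)}$. $\square$

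For $z\in\mathcal X$, let $\bar z$ be the clamped profile whose free layers all equal $z$. It is ordered. For ordered clamped $x$, submodularity and two applications of Lemma A.3 give

$$\Phi(x)-\Phi(\bar z)\le\big[\Phi(x)-\Phi(x\vee\bar z)\big]+\big[\Phi(x)-\Phi(x\wedge\bar z)\big]\le2T\,(g(x)+p).\tag{10}$$

Combining (10) with (8) and letting $U(z)$ approach $U^*$ proves (5).

### A.3 Convergence of coordinate ascent

*Monotonicity.* We use the argument of Topkis [24]. Let $x\le x'$, and let $a$ and $a'$ be the least minimizers of $h_i^t(\cdot\,;x)$ and $h_i^t(\cdot\,;x')$. Submodularity gives

$$h_i^t(a\wedge a';x)+h_i^t(a\vee a';x')\le h_i^t(a;x)+h_i^t(a';x').$$

So $a\wedge a'$ also minimizes $h_i^t(\cdot\,;x)$, which forces $a\le a'$. Thus $B$ is monotone. Since $h_i^{t+1}(\cdot\,;x)=h_i^t(\cdot\,;\sigma x)$, the same comparison shows that $B$ maps ordered profiles to ordered profiles. As $o\le Bo$, the iterates are ordered and nondecreasing.

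*Progress in one round.* Let $x=x(k)$, and change $x$ into $Bx\ge x$ one fiber at a time. By (1),

$$\Phi(x)-\Phi(Bx)\ge\sum_i\big[\Phi(x)-\Phi((Bx)_i,x_{-i})\big]\ge g(x).$$

The last inequality holds because, by (4), $(Bx)_i$ is a best clamped replacement for fiber $i$. Fix $z\in\mathcal X$ and put $D_k=[\Phi(x(k))-\Phi(\bar z)]/T$. By (10), $g(x(k))\ge(D_k-2p)/2$. Hence

$$D_{k+1}-2p\le\Big(1-\frac1{2T}\Big)(D_k-2p).\tag{11}$$

*The first round.* Let $a_i$ be the least minimizer of $U(\cdot,0_{-i})$, and put $a=(a_1,\dots,a_n)$. Then

$$U(a)-U(0)\le\sum_i\big[U(a_i,0_{-i})-U(0)\big]\le\sum_i\big[U(z_i,0_{-i})-U(0)\big]\le U(z)-U(0)+rJ.$$

The first inequality follows from (1). For the last, raise the coordinates from $0$ to $z$ one at a time. By (2), each factor $\alpha$ contributes a discrepancy of at most $J_\alpha$ at each of at most $r$ steps. It follows that $U^*$ is finite and that $U(a)-U(z)\le\Delta$.

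The comparison of least minimizers above gives $o\le\bar a\le x(1)$. Change $\bar a$ into $x(1)$ one fiber at a time. By (1), the increment at fiber $i$ is at most

$$\Phi(x(1)_i,o_{-i})-\Phi(\bar a_i,o_{-i})\le0.$$

Thus $\Phi(x(1))\le\Phi(\bar a)$, and (8) gives $D_1\le\Delta+2b/T$.

Iterating (11) and applying (8) once more,

$$\frac1T\sum_{t=1}^TU(x(k)^t)-U(z)\le D_k+\frac{2b}T\le2p+\frac{4b}T+\Delta\,e^{-(k-1)/(2T)}.$$

Since $z$ was arbitrary, this proves (6) and completes the proof of Proposition 3.2. $\square$
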